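# A Counting Proof of Sure Screening for Warped Wavelets with Known Design Distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Warped wavelet screening keeps a covariate when its vector of empirical wavelet coefficients has a large norm. Fonseca, Morettin, and Pinheiro proved that this rule keeps all relevant covariates with high probability. Their setting has Gaussian errors, bounded regression functions, compactly supported wavelets, known design distributions, and signals larger than twice the cutoff. Their proof rests on a deviation inequality of Kerkyacharian and Picard. We give a short, self-contained proof: expand one even moment of the estimation error, count the terms that survive, and apply Markov's inequality. The cutoff has the same form and the signal condition is unchanged. The constants become explicit, and the error bound no longer grows with the number of coefficients. The same calculation bounds the expected number of selected covariates.

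## 1. Introduction

When a regression problem has far more covariates than observations, it is usual to score each covariate separately and discard those with low scores. The basic guarantee for such a procedure is the sure screening property of Fan and Lv (2008): with probability tending to one, no relevant covariate is lost. Hall and Miller (2009) and Fan, Feng, and Song (2011) used spline fits to obtain scores that detect nonlinear effects. Fonseca, Morettin, and Pinheiro (2024), henceforth FMP, used the warped wavelets of Kerkyacharian and Picard (2004). This article concerns the proof of their main theorem.

### 1.1. Coefficientwise Bounds

Suppose there are $n$ observations and $s$ relevant covariates, and that wavelet levels $0,\dots,J$ are used. Proposition 2 of FMP gives a constant $C'$ and, for each $\gamma>1/4$, a constant $\kappa_\gamma$ with the following property. Take $\kappa\ge\kappa_\gamma$ and the cutoff $\nu_n=2^{(J+1)/2}\sqrt{\kappa}\,\{(\log n)/n\}^{1/4}$. In the setting recalled in Section 2, if every relevant coefficient vector has norm above $2\nu_n$, then

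$$
P(\text{all relevant covariates are kept})\ \ge\ 1-\frac{s\,2^{J+1}C'}{n^{2\gamma}}. \tag{1}
$$

FMP reduce (1) to single coefficients by a union bound and then quote Kerkyacharian and Picard (2004, Prop. 3). The probabilistic work lies in that quoted result. The usual route to such a bound splits each coefficient into a design term and a noise term. The design term is handled by Bernstein's inequality. The noise term is conditionally Gaussian, and its random variance needs a further exponential inequality (see Pham Ngoc 2009 for this step). Brutti (2008, sec. 4.1) also treats a vector of warped coefficients by a union bound and Bernstein's inequality. We know of no proof of (1) other than that of FMP.

### 1.2. Proposed Proof

We treat the whole coefficient vector as an average of independent random vectors. Its error has order at most $2^{(J+1)/2}n^{-1/2}$, which is smaller than $\nu_n$ by a power of $n$. One moment of fixed order therefore suffices for any prescribed $\gamma$, and that moment can be bounded by counting. The argument needs no exponential inequality, no split into design and noise terms, and no union bound over coefficients. The complete proof consists of inequality (4) and Appendices A and B.

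The counting device is classical. It underlies the fourth-moment proof of the strong law of large numbers attributed to Cantelli, and it gives a crude even-order form of the inequality of Marcinkiewicz and Zygmund (1937). See Tao (2012, sec. 2.1) and Ferger (2014) for scalar versions. Moment inequalities have also been combined with Markov's inequality for other screening statistics (Yousuf and Feng 2018). Our contribution is the observation that the crudest count, applied to the whole vector, already proves (1), and does so without the factor $2^{J+1}$.

Section 2 describes the setting, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

*Notation:* Vectors are in bold, with Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Logarithms are natural. Throughout, $n\ge2$ and $J\ge0$ are integers.

## 2. Warped Wavelets

Let $(X_{i1},\dots,X_{ip},Y_i)$, $i=1,\dots,n$, be iid. As in FMP, for each $j$,

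$$
Y_i=f_j(X_{ij})+\epsilon_{ij}, \tag{2}
$$

where $\epsilon_{ij}\sim N(0,1)$ is independent of $X_{ij}$. The covariate $X_{ij}$ has density $g_j$ on $[0,1]$ and known distribution function $G_j$. Put $U_{ij}=G_j(X_{ij})$, which is uniform on $[0,1]$. Let $\psi$ be the mother wavelet. We use two conditions.

**C1** The wavelet $\psi$ is bounded and has compact support.

**C2** There is a constant $B$ such that $|f_j|\le B$ for all $j$.

The Haar and Daubechies wavelets satisfy C1. FMP do not list boundedness of $\psi$ explicitly, and Appendix E shows that it can be replaced by an integrability condition that their statement already presupposes. FMP also assume that each $g_j$ is bounded above and away from zero, that each $f_j$ is periodic, and that $2^J\le C(n/\log n)^{1/2}$. We need none of these three assumptions.

Let $\boldsymbol\Psi(u)$ be the vector of periodized wavelets

$$
\psi_{lk}(u)=2^{l/2}\sum_{r\in\mathbb Z}\psi(2^lu-2^lr-k),\qquad 0\le l\le J,\quad 0\le k<2^l .
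$$

The empirical and true coefficient vectors of the $j$th covariate are

$$
\hat{\boldsymbol\beta}_j=\frac1n\sum_{i=1}^nY_i\boldsymbol\Psi(U_{ij}),\qquad
\boldsymbol\beta_j=\int_0^1 f_j(x)\boldsymbol\Psi(G_j(x))g_j(x)\,dx=E\hat{\boldsymbol\beta}_j . \tag{3}
$$

We need one standard fact about wavelets (compare Härdle et al. 1998, chap. 8). Set $a(x)=\sum_{r\in\mathbb Z}|\psi(x-r)|$ and $A=\sup_x a(x)$, which is finite by C1. Each integer equals $2^lr+k$ for exactly one pair $(r,k)$ with $0\le k<2^l$, so $\sum_k|\psi_{lk}(u)|\le2^{l/2}a(2^lu)$. Hence

$$
\|\boldsymbol\Psi(u)\|^2\le\sum_{l=0}^J2^l a(2^lu)^2\le 2^{J+1}A^2 . \tag{4}
$$

The same bound holds without periodization, that is, when only the term $r=0$ is kept in $\psi_{lk}$.

## 3. Feature Screening via Even Moments

Define the relevant set and the set selected at cutoff $\nu$ by

$$
\mathcal M_*=\{j:\|\boldsymbol\beta_j\|>0\},\qquad \hat{\mathcal M}(\nu)=\{j:\|\hat{\boldsymbol\beta}_j\|>\nu\},
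$$

and let $s=|\mathcal M_*|$. Given $\gamma>0$ and $\kappa>0$, put

$$
m=\lceil4\gamma\rceil,\qquad \kappa_\gamma=5m^2A^2(B+\sqrt m)^2,\qquad
\nu_n=2^{(J+1)/2}\sqrt\kappa\Big(\frac{\log n}{n}\Big)^{1/4}. \tag{5}
$$

The first proposition is the main result.

**Proposition 1.** Assume model (2) and C1–C2. Let $\gamma>0$ and $\kappa\ge\kappa_\gamma$. If $\min_{j\in\mathcal M_*}\|\boldsymbol\beta_j\|>2\nu_n$, then

$$
P\big(\hat{\mathcal M}(\nu_n)\supset\mathcal M_*\big)\ \ge\ 1-\frac{s}{n^{2\gamma}}. \tag{6}
$$

Under these assumptions, the probability tends to one whenever $s=o(n^{2\gamma})$, and in particular when $s$ and $J$ are fixed.

*Proof.* See Appendix B. □

Inequality (6) implies (1) with $C'=1$. The bound on the size of the selected set (FMP, Prop. 3) improves in the same way.

**Proposition 2.** Assume model (2) and C1–C2. Let $\gamma>0$ and $\kappa\ge\kappa_\gamma$. Then

$$
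E|\hat{\mathcal M}(\nu_n)|\le s+\frac{p-s}{n^{2\gamma}} .
$$

*Proof.* See Appendix C. □

A moment of fixed order suffices above because of the exponent $1/4$ in $\nu_n$. The argument of FMP would also allow the cutoff $\nu_n'=2^{(J+1)/2}\kappa\{(\log n)/n\}^{1/2}$, which is smaller for large $n$, although they do not state this. Counting covers that cutoff too if the order of the moment is allowed to grow. The next result is a supplement and is not used for Propositions 1 and 2.

**Proposition 3.** Assume model (2) and C1–C2. For $\nu>0$, put

$$
\delta=\exp\Big(1-\frac{n\nu^2}{c\,2^{J+1}}\Big),\qquad c=eA^2(1+4B)^2 .
$$

Then $E|\hat{\mathcal M}(\nu)|\le s+(p-s)\delta$. If also $\min_{j\in\mathcal M_*}\|\boldsymbol\beta_j\|>2\nu$, then $P(\hat{\mathcal M}(\nu)\supset\mathcal M_*)\ge1-s\delta$.

*Proof.* See Appendix D. □

For $\nu=\nu_n'$, this gives $\delta=e\,n^{-\kappa^2/c}$. For $\nu=\nu_n$ and any $\kappa>0$, it gives $\delta=\exp(1-\kappa\sqrt{n\log n}/c)\le e\,n^{-\kappa/c}$. Exponential bounds of this dimension-free type are well known for sums of random vectors (Pinelis 1994), but we do not invoke them.

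## 4. Conclusion

The sure screening theorem of FMP follows from two elementary facts. The wavelet vector has squared norm at most $2^{J+1}A^2$, and at most $(m^2n)^m$ terms contribute to the $2m$th moment of a sum of $n$ independent centered vectors. Appendix E adapts the argument to non-Gaussian responses, unbounded wavelets, and hard-thresholded coefficients, under the conditions given there. Like the theorem of FMP, our results take the distribution functions $G_j$ as known. They do not cover the rank-based algorithm that FMP use in computations.

## Appendix A. Auxiliary Lemma

**Lemma 1.** Let $m\ge1$ be an integer, and let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ be iid random vectors with mean zero and $E\|\boldsymbol\xi_1\|^{2m}<\infty$. Let $N$ be the number of sequences in $\{1,\dots,n\}^{2m}$ with at most $m$ distinct values. Then

$$
E\Big\|\sum_{i=1}^n\boldsymbol\xi_i\Big\|^{2m}\le N\,E\|\boldsymbol\xi_1\|^{2m}\le(m^2n)^m\,E\|\boldsymbol\xi_1\|^{2m}.
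$$

*Proof.* Expand

$$
\Big\|\sum_{i=1}^n\boldsymbol\xi_i\Big\|^{2m}=\sum_{i_1,\dots,i_{2m}}\langle\boldsymbol\xi_{i_1},\boldsymbol\xi_{i_2}\rangle\cdots\langle\boldsymbol\xi_{i_{2m-1}},\boldsymbol\xi_{i_{2m}}\rangle . \tag{7}
$$

Each term has absolute value at most $\prod_r\|\boldsymbol\xi_{i_r}\|\le(2m)^{-1}\sum_r\|\boldsymbol\xi_{i_r}\|^{2m}$, so its mean is at most $E\|\boldsymbol\xi_1\|^{2m}$.

If some index $i$ occurs exactly once, the term is linear in $\boldsymbol\xi_i$ and has mean zero by independence. Every other term has at most $m$ distinct indices, which proves the first inequality.

A sequence with at most $m$ distinct values can be produced by listing $m$ values and then choosing a list entry for each of the $2m$ positions. Hence $N\le n^mm^{2m}$. □

## Appendix B. Proof of Proposition 1

*Proof.* Fix $j$ and put $\boldsymbol\xi_i=Y_i\boldsymbol\Psi(U_{ij})-\boldsymbol\beta_j$. By (3), these vectors are iid and centered, with sum $n(\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j)$.

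Since $E\epsilon_{1j}^{2m}=1\cdot3\cdots(2m-1)\le m^m$, Minkowski's inequality gives $EY_1^{2m}\le(B+\sqrt m)^{2m}$. Centering at most doubles an $L^{2m}$ norm, so by (4),

$$
E\|\boldsymbol\xi_1\|^{2m}\le4^mE\|Y_1\boldsymbol\Psi(U_{1j})\|^{2m}\le\big\{4\cdot2^{J+1}A^2(B+\sqrt m)^2\big\}^m . \tag{8}
$$

By (5), $n\nu_n^2=2^{J+1}\kappa\sqrt{n\log n}$. Markov's inequality, Lemma 1, and (8) now give

$$
P\big(\|\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j\|>\nu_n\big)
\le\frac{(m^2n)^mE\|\boldsymbol\xi_1\|^{2m}}{(n\nu_n)^{2m}}
\le\Big(\frac{4\kappa_\gamma}{5\kappa\sqrt{n\log n}}\Big)^m
\le n^{-m/2}\le n^{-2\gamma}, \tag{9}
$$

where we used $\sqrt{\log n}\ge\sqrt{\log2}>4/5$.

If $j\in\mathcal M_*$ is not selected, then $\|\hat{\boldsymbol\beta}_j\|\le\nu_n$ while $\|\boldsymbol\beta_j\|>2\nu_n$, so the event in (9) occurs. Summing over the $s$ relevant indices proves (6). □

## Appendix C. Proof of Proposition 2

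*Proof.* The signal condition was not used in (9). If $j\notin\mathcal M_*$, then $\boldsymbol\beta_j=\mathbf 0$, so (9) says that $j$ is selected with probability at most $n^{-2\gamma}$. There are $p-s$ such indices, and the others contribute at most $s$ to $|\hat{\mathcal M}(\nu_n)|$. □

## Appendix D. Proof of Proposition 3

*Proof.* In this proof $m\ge1$ is an arbitrary integer. We use the sharper count $N\le(emn)^m$ (compare Tao 2012, sec. 2.1). For $m\le n$, it follows from $N\le\binom nm m^{2m}$ and $\binom nm\le(en/m)^m$. For $m>n$, it follows from $N\le n^{2m}$.

Fix $j$, and write $\mathbf V_i=\boldsymbol\Psi(U_{ij})$ and $L=2^{(J+1)/2}A$, so that $\|\mathbf V_i\|\le L$ by (4). Then $n(\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j)=\mathbf S+\mathbf T$, where

$$
\mathbf S=\sum_{i=1}^n\{f_j(X_{ij})\mathbf V_i-\boldsymbol\beta_j\},\qquad \mathbf T=\sum_{i=1}^n\epsilon_{ij}\mathbf V_i .
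$$

The summands of $\mathbf S$ are centered and have norm at most $2BL$. Lemma 1 gives

$$
E\|\mathbf S\|^{2m}\le(emn)^m(2BL)^{2m}\le(4BL\sqrt{mn})^{2m}.
$$

Expand $\|\mathbf T\|^{2m}$ as in (7). The errors are independent of the $\mathbf V_i$, and all their mixed moments are nonnegative. Bounding each product of inner products of the $\mathbf V_i$ by $L^{2m}$ therefore gives

$$
E\|\mathbf T\|^{2m}\le L^{2m}E\Big(\sum_{i=1}^n\epsilon_{ij}\Big)^{2m}\le(L\sqrt{mn})^{2m}.
$$

Put $x=n\nu^2/(c\,2^{J+1})$. By the inequalities of Minkowski and Markov,

$$
P\big(\|\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j\|>\nu\big)\le\Big\{\frac{(1+4B)^2L^2m}{n\nu^2}\Big\}^m=\Big(\frac m{ex}\Big)^m .
$$

If $x\ge1$, the choice $m=\lfloor x\rfloor$ bounds this probability by $e^{-m}\le e^{1-x}=\delta$. If $x<1$, the same bound holds because $\delta>1$. Both claims follow by summing over $j$ as in Appendices B and C. □

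## Appendix E. Variants of Propositions 1 and 2

*Non-Gaussian responses.* Define $\boldsymbol\beta_j=E\hat{\boldsymbol\beta}_j$. Then Appendices B and C use (2) and C2 only to bound $EY_1^{2m}$. Under C1, both propositions therefore hold for any iid sample with $EY_1^{2m}\le K^{2m}$, where $m=\lceil4\gamma\rceil$, after replacing $B+\sqrt m$ by $K$ in (5).

*Unbounded wavelets.* Assume (2) and C2, and suppose only that $\psi\in L^{2m}(\mathbb R)$ has compact support. Then $A_m=(\int_0^1a^{2m})^{1/(2m)}$ is finite. Since $a$ has period one, $a(2^lU_{1j})$ has the same distribution for every $l\ge0$. The first inequality in (4) and Minkowski's inequality give

$$
E\|\boldsymbol\Psi(U_{1j})\|^{2m}\le(2^{J+1}A_m^2)^m .
$$

Also $|Y_1|\le B+|\epsilon_{1j}|$, and this upper bound is independent of $U_{1j}$. Thus (8), and with it both propositions, holds with $A_m$ in place of $A$.

This covers every wavelet to which the theorem of FMP applies. Their constants are defined through their Proposition 1, which asserts that all empirical coefficients with $2^l\le n$ have finite moments of every order. Given $X_{1j},\dots,X_{nj}$, the $(l,k)$ entry of $\hat{\boldsymbol\beta}_j$ is Gaussian with variance at least $\psi_{lk}(U_{1j})^2/n^2$. A finite $2m$th moment thus forces $\psi_{lk}\in L^{2m}[0,1]$. Taking $n$ and $l$ large enough that the terms of the periodization do not overlap shows that $\psi\in L^{2m}(\mathbb R)$.

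*Hard thresholding.* The proofs in FMP use the unthresholded coefficients (3), as ours do. Suppose instead that entries of absolute value below $\kappa t_n$, where $t_n=\{(\log n)/n\}^{1/2}$, are set to zero before screening. Both propositions remain true if $\kappa\ge4\kappa_\gamma$ and $\kappa t_n\le1$.

Indeed, thresholding never raises a score, so Proposition 2 is unaffected. It lowers a squared score by at most $2^{J+1}\kappa^2t_n^2\le\nu_n^2$. Applying (9) with $\kappa/4$ in place of $\kappa$ shows that $\|\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j\|\le\nu_n/2$ with probability at least $1-n^{-2\gamma}$. On that event, a relevant covariate has squared thresholded score above $(9/4-1)\nu_n^2>\nu_n^2$ and is selected.
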